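# Sampling Theorems for Unions of Linear Subspaces by Counting Translates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Blumensath and Davies proved that *almost all* linear maps are *one to one* on a finite union of subspaces once the number of observations reaches the largest dimension of a sum of two of the subspaces. This note derives their theorem from two facts: an $N\times N$ matrix has at most $N$ eigenvalues, and translation preserves volume. Arbitrarily many translates of a bounded set of bad maps fit into one ball with bounded overlap, so that set has no volume. The argument needs no covering numbers, determinants, zero sets of polynomials, changes of variables or Fubini's theorem.

A companion argument, in which three translates cover a ball, proves their restricted isometry theorem without nets and with a slightly smaller number of observations.

**Index Terms**

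Compressed sensing, unions of subspaces, generic injectivity, restricted isometry, elementary proofs

## I. INTRODUCTION

### A. Compressed sensing

A signal $\mathbf{x}\in\mathbb{R}^N$ is observed through
$$\mathbf{y}=\Phi\mathbf{x},\qquad \Phi\in\mathbb{R}^{M\times N}.\tag{1}$$
When $M<N$, recovery requires prior knowledge about $\mathbf{x}$. A sampling theorem says how large $M$ must be, given that knowledge, for $\mathbf{y}$ to determine $\mathbf{x}$, or to determine it stably.

### B. Unions of Linear Subspaces

In the model of Lu and Do [2], in the finite form studied by Blumensath and Davies [1], the signal belongs to
$$\mathcal{A}=\bigcup_{j=1}^{L}S_j,\tag{2}$$
where the $S_j\subseteq\mathbb{R}^N$ are subspaces of dimension at most $k$, and $k\ge1$. Put
$$k_{\max}=\max_{i,j}\,\dim(S_i+S_j).\tag{3}$$
This is the quantity used in [1]. Indeed, the convex hull of $S_i\cup S_j$ is $S_i+S_j$, and for $L\geq2$ the terms with $i=j$ do not affect the maximum.

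### C. Contribution

The main purpose of this note is a simpler proof of the first main theorem of [1], Theorem 2.3 there: almost all $\Phi$ are one to one on $\mathcal{A}$ when $M\ge k_{\max}$. Two standard arguments are already much shorter than the original one. Subsection II-A describes them, since they are the proper benchmark.

The second main contribution of [1] concerns stability. Its sufficient condition, [1, Theorem 3.3], also receives a simpler proof here, which includes the concentration inequality that [1] quotes. The two necessary conditions are given with their known short proofs, and no simplification is claimed for them. No result of [1] is assumed.

### D. Notation

The symbol $\|\cdot\|$ denotes the Euclidean norm, with matrices regarded as points of $\mathbb{R}^{MN}$. In the Euclidean space at hand, $\mathcal{B}_\rho$ is the closed ball of radius $\rho$ about the origin and $\mathrm{Vol}$ is Lebesgue measure. *Almost all* maps means all maps outside a set of Lebesgue measure zero.

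### E. Paper Overview

Section II treats uniqueness and Section III treats stability. Section IV specialises the results to two sparse models. The proofs are in the appendices, and Appendix I alone is the complete proof of the main theorem.

## II. EXISTENCE OF A UNIQUE INVERSE MAP

The differences of elements of $\mathcal{A}$ form the set $\bigcup_{i,j}(S_i+S_j)$. Hence, as Lu and Do observed [2],
$$\Phi\text{ is one to one on }\mathcal{A}\iff\Phi\text{ is one to one on every }S_i+S_j.\tag{4}$$
The problem is therefore to show that, for one subspace $V$ of dimension $d\le M$, the maps that annihilate a non-zero vector of $V$ form a null set.

### A. Earlier arguments

Lu and Do showed that the one to one maps are dense. Blumensath and Davies obtained full measure by adapting the embedding theory of Sauer, Yorke and Casdagli [3]. Their proof uses box counting dimension, coverings by small balls and a volume estimate in terms of singular values.

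The two shorter routes start from a basis $\mathbf{b}_1,\dots,\mathbf{b}_d$ of $V$.

- *Determinants.* A $d\times d$ minor of $[\Phi\mathbf{b}_1,\dots,\Phi\mathbf{b}_d]$ is a non-zero polynomial in $\Phi$ that vanishes at every bad map (compare [4, Section 2.2]). The work lies in proving that the zero set of such a polynomial is null. This is done by induction on the number of variables with Fubini's theorem, or by the implicit function theorem [5].
- *One column at a time.* Extend the basis to $\mathbb{R}^N$ and change variables, so that the vectors $\Phi\mathbf{b}_l$ become coordinates. For a bad map, one of the first $d$ of them lies in the span of its predecessors. One shows that a proper subspace is null, applies Fubini's theorem for each column, and uses the fact that the change of variables preserves null sets.

The proof given here combines two other classical ideas. One is the perturbation $A-sI$, which textbooks use to show that invertible matrices are dense. The other is the counting of translates in Vitali's construction of a non-measurable set. Testing an exceptional set along a fixed direction is also the idea of a *probe* in the work of Hunt, Sauer and Yorke [6]. I know of no earlier proof of the theorem along these lines, although an argument this small may well be folklore.

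### B. The case $M\ge k_{\max}$

**Theorem 2.1** ([1, Theorem 2.3]): *If $M\ge k_{\max}$, then almost all $\Phi\in\mathbb{R}^{M\times N}$ are one to one on $\mathcal{A}$.*

The proof is in Appendix I. It applies unchanged to countably many subspaces of $\mathbb{R}^N$.

The threshold is sharp ([2, Proposition 3], [1, Theorem 2.4]). By (4), a map that is one to one on $\mathcal{A}$ embeds a space of dimension $k_{\max}$ in $\mathbb{R}^M$, which forces $M\ge k_{\max}$.

### C. The case $k<M\le k_{\max}-1$

Below the threshold, most signals can still be identified. Call $\mathbf{x}\in\mathcal{A}$ *ambiguous* if $\Phi\mathbf{x}=\Phi\mathbf{x}'$ for some other $\mathbf{x}'\in\mathcal{A}$. As in [1], consider a measure $\mu=\sum_{d=1}^k\mu_d$, where $\mu_d$ is carried by the $d$-dimensional subspaces in (2) and vanishes on sets of dimension less than $d$.

**Theorem 2.2** ([1, Theorem 2.6]): *Let $M>k$. For almost all $\Phi$, the ambiguous points of each $S_i$ lie in finitely many proper subspaces of $S_i$. In particular, the ambiguous points form a $\mu$-null set.*

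Appendix II deduces this from the lemma that proves Theorem 2.1.

## III. PROPERTIES OF THE INVERSE MAP

Stability is measured by the restricted isometry inequalities
$$(1-\delta)\|\mathbf{x}\|^2\le\|\Phi\mathbf{x}\|^2\le(1+\delta)\|\mathbf{x}\|^2.\tag{5}$$
Write $K_F$ and $K_I$ for the Lipschitz constants of $\Phi$ on $\mathcal{A}$ and of its inverse. If (5) holds on all the sums $S_i+S_j$ with $\delta<1$, then $K_F\le\sqrt{1+\delta}$ and $K_I\le1/\sqrt{1-\delta}$.

### A. A sufficient condition

*Definition (subgaussian matrix):* Let $\sigma\ge1$. The matrix $\Phi$ is $\sigma$-subgaussian if its entries are independent copies of $\xi/\sqrt{M}$, where
$$\mathbb{E}\xi=0,\qquad\mathbb{E}\xi^2=1,\qquad\mathbb{E}e^{s\xi}\le e^{\sigma^2s^2/2}\quad(s\in\mathbb{R}).\tag{6}$$
Set $\gamma=2\sigma^4-\sigma^2$. Standard normal variables and random signs both have $\sigma=\gamma=1$. (The scale $1/\sqrt N$ printed for random signs in [1] should read $1/\sqrt M$, so that $\mathbb{E}\|\Phi\mathbf{x}\|^2=\|\mathbf{x}\|^2$.)

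**Theorem 3.1:** *Let $\Phi$ be $\sigma$-subgaussian, $0<\delta<1$ and $t>0$. If*
$$M\ge\frac{144\gamma}{\delta^2}\Big(\ln L+(k+1)\ln6+t\Big),\tag{7}$$
*then, with probability at least $1-e^{-t}$, (5) holds for all $\mathbf{x}\in\mathcal{A}$. In particular, a matrix with this property exists.*

**Corollary 3.2** ([1, Theorem 3.3]): *With $c(\delta)=(\delta^2/4-\delta^3/6)/\gamma$, the same conclusion holds if*
$$M\ge\frac{1}{c(\delta/6)}\Big(\ln(2L)+k\ln\frac{36}{\delta}+t\Big).\tag{8}$$

Indeed, $0<c(\delta/6)\le\delta^2/(144\gamma)$ and $(k+1)\ln6\le k\ln36$, so (8) implies (7). For normal and sign entries, $c$ is exactly the function in [1]. That the factor $\ln(1/\delta)$ can be removed is already known; see Dirksen [7, Corollary 5.4].

The usual proof [8], [9, Theorem 4.6.1] constructs a net, bounds its size by a packing argument, takes a union bound over it, and extends the estimate from the net to the sphere. Appendix III replaces these steps by one observation: if a single vector is badly distorted, then three translates of the set of moderately distorted vectors cover a ball.

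The closest earlier proofs also average over test vectors in place of a net, and that idea belongs to this earlier literature. Zhivotovskiy [10, Proposition 2] uses uniform measures on shifted balls and the variational formula for relative entropy. Bahmani [11, Lemma 1 and Theorem 3] bounds from below the measure of the test vectors that detect a large norm, using a Gaussian coupling, and then applies moment inequalities. The step used here needs only the parallelogram law and a tail bound for one vector. It is a crude Remez-type inequality [12], and the comparison of $\mathbf{x}+\mathbf{v}$ with $\mathbf{x}-\mathbf{v}$ also appears in Sokal's proof of uniform boundedness [13].

### B. A necessary condition

**Theorem 3.3** ([1, Theorem 3.5]): *Suppose that $\mathcal{A}$ contains $p\ge2$ unit vectors at mutual distances at least $\omega>0$. If a linear map $\Phi$ has Lipschitz constants $K_F$ and $K_I$ on $\mathcal{A}$, then*
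$$M\ge\frac{\ln p}{\ln(4K_FK_I/\omega)}.\tag{9}$$

Appendix IV repeats the packing argument of [1]. Choosing one vector in each subspace gives the logarithmic dependence on $L$ of [1, Corollary 3.6].

## IV. EXAMPLES

### A. $k$-Sparse Signals

Here $k_{\max}\le2k$ and $L=\binom Nk\le(eN/k)^k$. Almost every matrix with $2k$ rows identifies all signals, and almost every matrix with $k+1$ rows identifies almost all of them. For normal or sign entries, (5) holds on $\mathcal{A}$ with probability at least $1-e^{-t}$ once
$$M\ge144\,\delta^{-2}\big(k\ln(6eN/k)+\ln6+t\big).$$

### B. $k$-Sparse Rooted Sub-Trees

If the support must be a rooted sub-tree of a binary tree, then $L$ is at most the $k$th Catalan number, so $L\le4^k$. The corresponding condition is
$$M\ge144\,\delta^{-2}\big(k\ln24+\ln6+t\big).$$
As in [1], it does not involve $N$.

## V. DISCUSSION AND CONCLUSION

Both sufficient conditions follow from comparing a set with its translates. The set of bad matrices is small because many translates of it fit into a ball. For a matrix that violates (5), the set of distorted vectors is large because three translates of it cover a ball.

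For Theorem 2.1, the saving over the original proof is in both length and machinery. The two standard arguments are short once their tools are granted, so the saving over them lies in what must be known or proved first. The count (10) below is the same count that shows a single hyperplane to be null, with overlap $N$ in place of overlap one. The whole theorem thus costs little more than a fact which the column argument uses as one of its lemmas.

## APPENDIX I
## PROOF OF THEOREM 2.1

**Lemma 1:** *If $V\subseteq\mathbb{R}^N$ is a subspace with $\dim V\le M$, then almost all $\Phi\in\mathbb{R}^{M\times N}$ are one to one on $V$.*

*Proof:* Fix $\rho>0$ and let $Z$ be the set of matrices in $\mathcal{B}_\rho$ that annihilate some unit vector of $V$. This set is compact, because $\mathcal{B}_\rho$ and the unit sphere of $V$ are. Let $P$ be an $M\times N$ matrix whose rows are an orthonormal basis of $V$, padded with zero rows. Then $P^TP\mathbf{v}=\mathbf{v}$ for all $\mathbf{v}\in V$.

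If $\Phi\in Z+sP$, then $\Phi\mathbf{v}=sP\mathbf{v}$ for some unit vector $\mathbf{v}\in V$, and so
$$P^T\Phi\,\mathbf{v}=s\,\mathbf{v}.$$
The matrix $P^T\Phi$ has at most $N$ eigenvalues. Hence no $\Phi$ lies in $Z+sP$ for more than $N$ values of $s$.

Take any $n$ distinct values of $s$ in $[0,1]$. The corresponding translates of $Z$ lie in $\mathcal{B}_{\rho+\|P\|}$ and cover no point more than $N$ times. Therefore
$$n\,\mathrm{Vol}(Z)\le N\,\mathrm{Vol}\big(\mathcal{B}_{\rho+\|P\|}\big).\tag{10}$$
Since $n$ is arbitrary, $\mathrm{Vol}(Z)=0$. Taking the union over $\rho=1,2,\dots$ proves the lemma. ■

*Proof of Theorem 2.1:* By Lemma 1, almost every $\Phi$ is one to one on all of the finitely many spaces $S_i+S_j$. For such a $\Phi$, suppose that $\Phi\mathbf{x}=\Phi\mathbf{x}'$ with $\mathbf{x}\in S_i$ and $\mathbf{x}'\in S_j$. Both vectors lie in $S_i+S_j$, so $\mathbf{x}=\mathbf{x}'$. ■

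## APPENDIX II
## PROOF OF THEOREM 2.2

*Proof:* Whenever $S_i\not\subseteq S_j$, choose $\mathbf{x}_{ij}\in S_i\setminus S_j$. The spaces $S_j$ and $S_j+\mathbb{R}\mathbf{x}_{ij}$ have dimension at most $k+1\le M$. By Lemma 1, almost every $\Phi$ is one to one on all of them. For such a $\Phi$, the subspace
$$T_{ij}=\{\mathbf{x}\in S_i:\Phi\mathbf{x}\in\Phi(S_j)\}$$
omits $\mathbf{x}_{ij}$, so it is a proper subspace of $S_i$.

Let $\mathbf{x}\in S_i$ be ambiguous, say $\Phi\mathbf{x}=\Phi\mathbf{x}'$ with $\mathbf{x}'\in S_j$ and $\mathbf{x}'\ne\mathbf{x}$. Since $\Phi$ is one to one on $S_j$, we cannot have $S_i\subseteq S_j$. Thus $T_{ij}$ is defined and contains $\mathbf{x}$. Finally, if $\dim S_i=d$, then each $T_{ij}$ has dimension less than $d$ and is $\mu_d$-null. ■

## APPENDIX III
## PROOF OF THEOREM 3.1

Put $q(\mathbf{x})=\|\Phi\mathbf{x}\|^2-\|\mathbf{x}\|^2$, so that (5) reads $|q(\mathbf{x})|\le\delta\|\mathbf{x}\|^2$. The first lemma passes from one vector to a subspace.

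**Lemma 2:** *Let $\Phi$ be any random matrix and let $S$ be a subspace of dimension $d\ge1$. Suppose that $\Pr\big(|q(\mathbf{x})|>\frac{\delta}{3}\|\mathbf{x}\|^2\big)\le\eta$ for each $\mathbf{x}\in S$. Then the probability that (5) fails somewhere on $S$ is at most $3\cdot6^d\eta$.*

*Proof:* Balls and volumes are taken in $S$. Define the random set
$$D=\{\mathbf{x}\in\mathcal{B}_6:|q(\mathbf{x})|>12\delta\}.$$
On $\mathcal{B}_6$ we have $\frac\delta3\|\mathbf{x}\|^2\le12\delta$, so each point belongs to $D$ with probability at most $\eta$. Integrating over $\mathcal{B}_6$ gives
$$\mathbb{E}\,\mathrm{Vol}(D)\le6^d\eta\,\mathrm{Vol}(\mathcal{B}_1).\tag{11}$$

If (5) fails on $S$, then by scaling some $\mathbf{v}\in S$ has $\|\mathbf{v}\|=5$ and $|q(\mathbf{v})|>25\delta$. For every $\mathbf{x}\in\mathcal{B}_1$, the parallelogram law gives
$$|q(\mathbf{x}+\mathbf{v})+q(\mathbf{x}-\mathbf{v})-2q(\mathbf{x})|=2|q(\mathbf{v})|>50\delta.$$
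The points $\mathbf{x}$ and $\mathbf{x}\pm\mathbf{v}$ lie in $\mathcal{B}_6$. If none of them were in $D$, the left side would be at most $48\delta$. Hence $D$, $D+\mathbf{v}$ and $D-\mathbf{v}$ cover $\mathcal{B}_1$, and so $\mathrm{Vol}(D)\ge\mathrm{Vol}(\mathcal{B}_1)/3$. By (11) and Markov's inequality, this has probability at most $3\cdot6^d\eta$. ■

The second lemma is the standard Chernoff bound for one vector. The use of an auxiliary normal variable in its proof is a well-known device; see, for example, [14].

**Lemma 3:** *If $\Phi$ is $\sigma$-subgaussian, $\mathbf{x}\in\mathbb{R}^N$ and $0<\epsilon\le1$, then*
$$\Pr\big(|q(\mathbf{x})|>\epsilon\|\mathbf{x}\|^2\big)\le2e^{-M\epsilon^2/(16\gamma)}.$$

*Proof:* We may assume $\|\mathbf{x}\|=1$. By (6), the coordinates of $\sqrt M\,\Phi\mathbf{x}$ are independent copies of a variable $X$ with $\mathbb{E}X^2=1$ and $\mathbb{E}e^{sX}\le e^{\sigma^2s^2/2}$. Let $Y=X^2/(4\sigma^2)$, and let $g$ be standard normal and independent of $X$. Then
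$$\mathbb{E}e^{Y}=\mathbb{E}e^{gX/(\sqrt2\sigma)}\le\mathbb{E}e^{g^2/4}=\sqrt2<\tfrac32,$$
and therefore
$$\mathbb{E}(e^Y-1-Y)\le\frac12-\frac1{4\sigma^2}=\frac{\gamma}{4\sigma^4}.$$
Since $Y\ge0$, the exponential series gives $e^{sY}\le1+sY+s^2(e^Y-1-Y)$ for $|s|\le1$. Taking expectations and using $1+u\le e^u$,
$$\mathbb{E}e^{s(Y-\mathbb{E}Y)}\le e^{\gamma s^2/(4\sigma^4)}\qquad(|s|\le1).$$
Now $Mq(\mathbf{x})/(4\sigma^2)$ is a sum of $M$ independent copies of $Y-\mathbb{E}Y$. For either sign and $0<s\le1$, Markov's inequality yields
$$\Pr\big(\pm q(\mathbf{x})>\epsilon\big)\le\exp\Big(\frac{M\gamma s^2}{4\sigma^4}-\frac{Ms\epsilon}{4\sigma^2}\Big).$$
Take $s=\epsilon\sigma^2/(2\gamma)$, which is at most $1$ because $\gamma\ge\sigma^2$. The exponent becomes $-M\epsilon^2/(16\gamma)$. ■

*Proof of Theorem 3.1:* Apply Lemma 3 with $\epsilon=\delta/3$, and then Lemma 2 to each non-zero $S_j$. The probability that (5) fails somewhere on $\mathcal{A}$ is at most
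$$L\,6^{k+1}e^{-M\delta^2/(144\gamma)},$$
which is at most $e^{-t}$ by (7). ■

## APPENDIX IV
## PROOF OF THEOREM 3.3

*Proof:* The images of the $p$ vectors lie in $\mathcal{B}_{K_F}\subset\mathbb{R}^M$ and are at least $\omega/K_I$ apart. The open balls of radius $r=\omega/(2K_I)$ about them are disjoint and lie in $\mathcal{B}_{K_F+r}$. Comparing volumes,
$$p\le\big(1+2K_FK_I/\omega\big)^M\le\big(4K_FK_I/\omega\big)^M,$$
where the last step uses $\omega\le2$ and $K_FK_I\ge1$. Taking logarithms gives (9). ■
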